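\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{An Elementary Proof of the Gumbel Law for Standardized Gaussian Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Consider a random walk $S_n$ with independent standard gaussian steps and its largest standardized increment
$$
L_n=\max_{0\leq i<j\leq n}\frac{S_j-S_i}{\sqrt{j-i\,}}.
$$
A theorem of Siegmund and Venkatraman, found independently by Kabluchko, gives a Gumbel limit for the normalized $L_n$. We give a short self-contained proof, including the exact constant in the normalization. Long increments are removed by Doob's inequality. Short ones are grouped into independent blocks, and in each block we sum over the position of the maximum.
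\end{abstract}

\section{Introduction}
Write $\bar\Phi$ for the tail function of the standard normal law. If $N\to\infty$ and $N\bar\Phi(u)\to\lambda$, then $N$ independent standard normal variables all stay below $u$ with probability
\begin{equation}\label{eq:iid}
(1-\bar\Phi(u))^N\to e^{-\lambda}.
\end{equation}
With $\lambda=e^{-\tau}$, this is the classical Gumbel limit for their maximum. For strongly dependent variables the same limit may appear, with $N$ replaced by a much smaller effective number. The standard example is the theorem of Darling and Erd\H{o}s~\cite{DE} on standardized partial sums.

We are concerned with the standardized increments of a gaussian random walk. Up to time $n$ there are $n(n+1)/2$ of them, and their effective number is a multiple of $n\log n$. Here is the precise statement, in the form in which it is the main theorem of Kabluchko~\cite[Theorem 1.3]{K07}.

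\begin{theorem}\label{theo:main}
Suppose that $X_1,X_2,\ldots$ are independent and standard normal. Put $S_0=0$, $S_k=X_1+\ldots+X_k$ and
$$
L_n=\max_{0\leq i<j\leq n}\frac{S_j-S_i}{\sqrt{j-i\,}}.
$$
The constant $H$ in~\eqref{eq:H} below is well defined, positive and finite. With
$$
a_n=\sqrt{2\log n}+\frac{\frac12\log\log n+\log H-\log(2\sqrt{\pi})}{\sqrt{2\log n}},\qquad
b_n=\frac{1}{\sqrt{2\log n}},
$$
one has
$$
\lim_{n\to\infty}\P[L_n\leq a_n+b_n\tau]=\exp(-e^{-\tau}),\qquad \tau\in\R.
$$
\end{theorem}
In terms of a standard Brownian motion $B$, the constant is
\begin{equation}\label{eq:H}
H=4\int_0^\infty \frac{F(2/y)^2}{y^2}\,dy,\qquad
F(a)=\lim_{T\to\infty}\frac1T\,\E\Big[\max_{t\in[0,T]\cap a\mathbb Z}e^{B(t)-t/2}\Big].
\end{equation}

The limit law was first obtained by Siegmund and Venkatraman~\cite{SV} in their study of sequential change-point detection. Siegmund and Yakir~\cite{SY} approach such scan statistics by a change of measure. The independent proof in~\cite{K07} rests on a Pickands-type theorem for locally stationary gaussian fields~\cite{ChL}, on its version for grids, and on Berman's comparison inequality. The multidimensional extensions~\cite{K11,SAC} keep the results of~\cite{ChL} and use Chen--Stein Poisson approximation in place of Berman's inequality.

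Our proof needs no theorem on extremes of gaussian fields, no comparison inequality and no Poisson approximation theorem. Besides basic facts on convergence in distribution, it uses Doob's maximal inequality and the estimates
\begin{equation}\label{eq:tail}
\bar\Phi(x)\leq e^{-x^2/2}\quad(x\geq0),\qquad
\bar\Phi(x)\sim\frac{e^{-x^2/2}}{x\sqrt{2\pi}}\quad(x\to\infty).
\end{equation}
The plan is the following. Replacing the square root by its tangents shows that increments much longer than $\log n$ do not matter. A single increment exceeds the critical level with probability of order $1/(n\log n)$, so any $O(n)$ further increments may be discarded. This allows us to cut the walk into exactly independent blocks and to argue as in~\eqref{eq:iid}. Within a block we need the probability that a given high increment is the largest one. Each of its two ends can move in two directions, and the answer is the probability that four independent random walks stay negative.

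The ingredients have precedents, and our contribution is to combine them into a short complete argument. The reduction to lengths of order $\log n$ is present in the earlier proofs, and blocking is classical. Closest to Lemma~\ref{lem:local} is the work of Fang, Li and Siegmund~\cite{FLS}. They sum over the position of the maximum, and obtain local random walks, for a related three-parameter statistic with sample size comparable to the square of the level. They credit this decomposition to Zhang and Liu. Viewing a generalized likelihood ratio as an envelope of CUSUM processes, as we do in Lemma~\ref{lem:long}, goes back to Lorden~\cite{Lorden}. The function $e^v-v$ in Lemma~\ref{lem:cusum} is familiar from formulas for CUSUM run lengths~\cite{Sieg}; for related bounds on exponential moments and maxima see~\cite{BM}. The formula for $F$ in Lemma~\ref{lem:H} is known from~\cite[Section 7]{K07} and~\cite[Lemma 5.16]{KW}, and we include a direct proof.

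Long intervals are treated in Section~\ref{sec:long} and short ones in Section~\ref{sec:short}. Section~\ref{sec:H} identifies the constant and concludes the proof. The companion results of~\cite{K07} on Brownian motion and on windows of a single length are not considered here.

\section{Increments over Long Intervals}\label{sec:long}
By an interval we mean a set of integers $I=(i,j]=\{i+1,\ldots,j\}$ with $0\leq i<j$. We write $|I|=j-i$ and $Z_I=(S_j-S_i)/\sqrt{j-i}$. For a parameter $a>0$ let
$$
W_k=\sqrt a\,S_k-ak/2,\qquad M_n=\max_{0\leq k\leq n}W_k.
$$
The steps $\xi_k=W_k-W_{k-1}$ have law $\mathcal N(-a/2,a)$, so $\E e^{\xi_k}=1$.

\begin{lemma}\label{lem:cusum}
For all $a>0$, $n\in\N$ and $x\in\R$,
$$
\E e^{M_n}\leq 2+an,\qquad
\P\Big[\max_{0\leq i<j\leq n}(W_j-W_i)>x\Big]\leq(2+an)e^{-x}.
$$
\end{lemma}
\begin{proof}
The variables $V_j=\max_{0\leq i\leq j}(W_j-W_i)$ satisfy $V_0=0$ and $V_j=\max(V_{j-1}+\xi_j,0)$. The function $f(v)=e^v-v$ is smallest at $0$. Hence
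$$
\E f(V_j)\leq\E f(V_{j-1}+\xi_j)=\E f(V_{j-1})+a/2,
$$
and so $\E f(V_n)\leq1+an/2$. Since $e^v\leq2f(v)$, we get $\E e^{V_n}\leq2+an$. Reversing the order of the steps shows that $M_n$ has the law of $V_n$, which gives the first bound. As $e^{V_j}\geq e^{V_{j-1}}e^{\xi_j}$, the sequence $e^{V_j}$ is a submartingale, and Doob's maximal inequality gives the second bound.
\end{proof}

\begin{lemma}\label{lem:long}
For all $n\in\N$, $h>0$ and $u\geq2$,
$$
\P\big[Z_I>u\text{ for some }I\subset(0,n]\text{ with }|I|\geq h\big]\leq\frac{5n}{h}\,u^3e^{-u^2/2}.
$$
\end{lemma}
\begin{proof}
Put $\theta_s=uh^{-1/2}e^{-s/u}$ for $s=0,1,\ldots$. Suppose that $I=(i,j]\subset(0,n]$ has length $k\geq h$ and that $Z_I>u$. Take the least $s$ with $\theta_s\sqrt k\leq u$. Since $\theta_0\sqrt k\geq u$, we have
$$
u-1\leq ue^{-1/u}\leq\theta_s\sqrt k\leq u.
$$
In particular $n\theta_s^2\geq1$. Moreover, the walk $W$ with parameter $a=\theta_s^2$ satisfies
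$$
W_j-W_i=\theta_s\sqrt k\,Z_I-\frac{\theta_s^2k}{2}
>\frac{u^2-(u-\theta_s\sqrt k)^2}{2}\geq\frac{u^2-1}{2}.
$$
Apply Lemma~\ref{lem:cusum} for each $s$ with $n\theta_s^2\geq1$, noting that $2+n\theta_s^2\leq3n\theta_s^2$ for these $s$. The probability in question is at most
$$
3n\,e^{(1-u^2)/2}\,\frac{u^2}{h}\sum_{s=0}^\infty e^{-2s/u}.
$$
The last sum is at most $1+u/2\leq u$, and $3\sqrt e<5$.
\end{proof}

\section{Increments over Short Intervals}\label{sec:short}
For the walk $W$ with parameter $a$, put $p_0(a)=1$ and
$$
p_k(a)=\P[W_1<0,\ldots,W_k<0],\qquad p(a)=\lim_{k\to\infty}p_k(a).
$$
Since $W_k<0$ means $S_k<k\sqrt a/2$, the function $p$ is nondecreasing. We first establish the limit law with its constant expressed through $p$.

\begin{theorem}\label{theo:p}
If $(n\log n)\,\bar\Phi(u_n)\to\lambda\in(0,\infty)$, then
$$
\lim_{n\to\infty}\P[L_n\leq u_n]=\exp\Big(-\lambda\int_0^\infty p(2/y)^4\,dy\Big).
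$$
\end{theorem}
Let $u_n$ be such a sequence. By~\eqref{eq:tail},
\begin{equation}\label{eq:un}
u_n^2\sim2\log n,\qquad
u_n^3e^{-u_n^2/2}\sim\sqrt{2\pi}\,u_n^4\,\bar\Phi(u_n)=O\Big(\frac{\log n}{n}\Big).
\end{equation}
Fix $A>0$ and, for large $n$, set $l=\lfloor A\log n\rfloor$ and $m=l^2$. An interval is called \emph{short} if its length is at most $l$. Let $T_n$ be the set of short intervals contained in $(0,m]$; it has at most $l^3$ elements. Define
$$
\pi_n(I)=\P\big[Z_J<Z_I\text{ for all }J\in T_n\setminus\{I\}\;\big|\;Z_I>u_n\big],\qquad I\in T_n,
$$
and $\pi_n(I)=0$ for $I\notin T_n$. Finally, let $I_n(x,y)=(i,i+k]$, where $i=\lfloor xm\rfloor$ and $k=\lceil y\log n\rceil$.

\begin{lemma}\label{lem:local}
For fixed $x\in(0,1)$ and $y\in(0,A)$,
$$
\lim_{n\to\infty}\pi_n(I_n(x,y))=p(2/y)^4.
$$
\end{lemma}
\begin{proof}
Write $I=I_n(x,y)=(i,j]$, $k=j-i$ and $a=2/y$, so that $u_n/\sqrt k\to\sqrt a$. Let $\Q_n=\P[\,\cdot\mid Z_I>u_n]$. Every interval $J\neq I$ has the form $(i+r,j+s]$ with $(r,s)\neq(0,0)$. Fix $R\in\N$ and call $J$ a \emph{neighbor} of $I$ if $|r|,|s|\leq R$. The numbers $i$, $m-j$, $k$ and $l-k$ tend to infinity, so for large $n$ the interval $I$ and all its neighbors belong to $T_n$.

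\smallskip
\emph{Step 1: the neighbors.} Under $\P$, the variable $Z_I$ is independent of the residuals $X_t-k^{-1/2}Z_I1_I(t)$, $t\in\N$. Thus the law of $(X_t)$ under $\Q_n$ is the law under $\P$ of
$$
\Big(X_t+\frac{\zeta_n-Z_I}{\sqrt k}\,1_I(t)\Big)_{t\in\N},
$$
where $\zeta_n$ is an independent standard normal variable conditioned to exceed $u_n$. By~\eqref{eq:tail}, $\zeta_n-u_n\to0$ in probability. So both $\zeta_n/\sqrt k$ and the shift $(\zeta_n-Z_I)/\sqrt k$ tend to $\sqrt a$ in probability. Consequently, under $\Q_n$, we have $Z_I/\sqrt k\to\sqrt a$ in probability, and the $4R$ variables
$$
Y_t=\begin{cases}\sqrt a\,X_t-a/2,&t\notin I,\\ a/2-\sqrt a\,X_t,&t\in I,\end{cases}
\qquad t\in(i-R,i+R]\cup(j-R,j+R],
$$
converge jointly in law to independent $\mathcal N(-a/2,a)$ variables.

For a neighbor $J$, consider the identity
$$
\sqrt{|J|}\,(Z_J-Z_I)=\sum_{t\in J\setminus I}X_t-\sum_{t\in I\setminus J}X_t
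-\frac{Z_I}{\sqrt{|J|}+\sqrt k}\,\big(|J\setminus I|-|I\setminus J|\big).
$$
The fraction tends to $\sqrt a/2$ in $\Q_n$-probability. Hence, with an error tending to $0$ in $\Q_n$-probability,
\begin{equation}\label{eq:lin}
\sqrt{a|J|}\,(Z_J-Z_I)=\sum_{t\in I\triangle J}Y_t+o(1).
\end{equation}
The set $I\triangle J$ consists of $|r|$ consecutive sites adjoining the left end of $I$ and $|s|$ consecutive sites adjoining its right end. Therefore the sums in~\eqref{eq:lin} are all negative if and only if those with $r=0$ or $s=0$ are. The latter form four walks of $R$ steps on disjoint sets of sites, one running inwards and one outwards from each end of $I$. In the limit these walks are independent copies of $W$, and none of the sums in~\eqref{eq:lin} has an atom at $0$. We conclude that
\begin{equation}\label{eq:near}
\lim_{n\to\infty}\Q_n[Z_J<Z_I\text{ for all neighbors }J]=p_R(a)^4.
\end{equation}

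\emph{Step 2: the other intervals.} Let $J\in T_n\setminus\{I\}$. The correlation $\rho$ of $Z_I$ and $Z_J$ satisfies
$$
0\leq\rho=\frac{|I\cap J|}{\sqrt{|I||J|}}
\leq\frac12\Big(\frac{|I\cap J|}{|I|}+\frac{|I\cap J|}{|J|}\Big)
\leq1-\frac{|I\triangle J|}{2l}.
$$
Under $\P$ we have $Z_J=\rho Z_I+\sqrt{1-\rho^2}\,\eta$, with $\eta$ standard normal and independent of $Z_I$. It follows that
$$
\Q_n[Z_J\geq Z_I]\leq\bar\Phi\Big(u_n\sqrt{\frac{1-\rho}{1+\rho}}\,\Big)\leq e^{-u_n^2(1-\rho)/4}.
$$
If $J$ is disjoint from $I$, then $\rho=0$. Otherwise $|I\triangle J|=|r|+|s|$. For large $n$ we have $u_n^2\geq l/A$, so the $\Q_n$-probability that $Z_J\geq Z_I$ for some $J\in T_n\setminus\{I\}$ which is not a neighbor is at most
$$
l^3e^{-u_n^2/4}+\delta_R,\qquad\text{where}\quad
\delta_R=\sum_{\max(|r|,|s|)>R}e^{-(|r|+|s|)/(8A)}.
$$
The first term tends to $0$ by~\eqref{eq:un}. Together with~\eqref{eq:near}, this gives
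$$
\limsup_{n\to\infty}|\pi_n(I)-p_R(a)^4|\leq\delta_R.
$$
As $R\to\infty$, we have $\delta_R\to0$ and $p_R(a)\to p(a)$.
\end{proof}

\begin{lemma}\label{lem:short}
Let $L_{n,A}$ be the maximum of $Z_I$ over the short intervals $I\subset(0,n]$. Then
$$
\lim_{n\to\infty}\P[L_{n,A}\leq u_n]=\exp\Big(-\lambda\int_0^Ap(2/y)^4\,dy\Big).
$$
\end{lemma}
\begin{proof}
Put $q_n=\P[\max_{I\in T_n}Z_I>u_n]$. The variables $Z_I$ are almost surely distinct, so summing over the position of the maximum gives
$$
q_n=\bar\Phi(u_n)\sum_{I\in T_n}\pi_n(I)
=\bar\Phi(u_n)\,m\log n\int_0^A\!\!\int_0^1\pi_n(I_n(x,y))\,dx\,dy.
$$
The second equality holds because each $I\in T_n$ equals $I_n(x,y)$ on a rectangle of area $1/(m\log n)$ within $[0,1]\times[0,A]$. By Lemma~\ref{lem:local} and bounded convergence,
$$
\frac nm\,q_n\to\lambda\int_0^Ap(2/y)^4\,dy.
$$

Let $N=\lfloor n/m\rfloor$ and consider the blocks $((b-1)m,bm]$, $1\leq b\leq N$. By independence, the probability that $Z_I\leq u_n$ for every short interval lying within a block is $(1-q_n)^N$. This converges to the asserted limit.

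Any other short interval $(i,j]\subset(0,n]$ either has $i<bm<j$ for some $1\leq b\leq N$ or lies in $(Nm,n]$. There are at most $Nl^2\leq n$ intervals of the first kind and at most $l^3$ of the second. Including them changes the probability by at most $(n+l^3)\bar\Phi(u_n)$, which tends to $0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theo:p}.}]
Lemma~\ref{lem:long} with $h=A\log n$ and~\eqref{eq:un} show that, for large $n$,
$$
0\leq\P[L_{n,A}\leq u_n]-\P[L_n\leq u_n]\leq C/A,
$$
where $C$ depends on neither $n$ nor $A$. Let $n\to\infty$, using Lemma~\ref{lem:short}, and then let $A\to\infty$.
\end{proof}

\section{Identification of the Constant $H$}\label{sec:H}
It remains to match the integral in Theorem~\ref{theo:p} with~\eqref{eq:H}.

\begin{lemma}\label{lem:H}
For every $a>0$ the limit $F(a)$ exists and equals $p(a)^2/a$. Moreover,
$$
H=\int_0^\infty p(2/y)^4\,dy\in(0,\infty).
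$$
\end{lemma}
\begin{proof}
We sum over the position of the maximum once more. Split the walk $W$ at the almost surely unique time $k$ at which $M_n$ is attained, and reverse the order of the first $k$ steps. This gives
$$
\E e^{M_n}=\sum_{k=0}^n\E\big[e^{W_k}1_{\{W_1>0,\ldots,W_k>0\}}\big]\,p_{n-k}(a)
=\sum_{k=0}^np_k(a)\,p_{n-k}(a).
$$
For the second equality, note that under the weight $e^{W_k}$ the first $k$ steps are independent with law $\mathcal N(a/2,a)$, which is the law of $-\xi_1$. Since $p_k(a)\to p(a)$, we obtain $n^{-1}\E e^{M_n}\to p(a)^2$. The expectation in~\eqref{eq:H} equals $\E e^{M_{\lfloor T/a\rfloor}}$, so $F(a)=p(a)^2/a$. Substituting this into~\eqref{eq:H} gives the formula for $H$.

The first bound of Lemma~\ref{lem:cusum} now yields $p(a)^2\leq a$. Thus $p(2/y)^4\leq\min(1,4/y^2)$, and $H$ is finite. Finally, by~\eqref{eq:tail},
$$
1-p(a)\leq\sum_{k\geq1}\P[W_k\geq0]\leq\sum_{k\geq1}e^{-ak/8}.
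$$
The right-hand side is less than $1/2$ for large $a$, so $H$ is positive.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theo:main}.}]
The assertions about $H$ are contained in Lemma~\ref{lem:H}. For $u_n=a_n+b_n\tau$ we have
$$
u_n^2/2=\log n+\tfrac12\log\log n+\log H-\log(2\sqrt\pi)+\tau+o(1).
$$
By~\eqref{eq:tail}, $(n\log n)\,\bar\Phi(u_n)\to\lambda=e^{-\tau}/H$. Theorem~\ref{theo:p} and Lemma~\ref{lem:H} give $\P[L_n\leq u_n]\to e^{-\lambda H}=\exp(-e^{-\tau})$.
\end{proof}

\begin{rem}
The classical identity $p(a)=\exp\{-\sum_{k\geq1}k^{-1}\P[W_k>0]\}$ of Sparre Andersen and Spitzer (see~\cite[Section XII.7]{Feller}) was not needed above. Inserted into Lemma~\ref{lem:H}, it recovers the series representation of~\cite[Section 7]{K07},
$$
H=\int_0^\infty\exp\Big\{-4\sum_{k=1}^\infty\frac1k\,\bar\Phi\big(\sqrt{k/(2y)}\,\big)\Big\}\,dy.
$$
\end{rem}

\end{document}
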